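# A Pigeonhole Proof that Herding Weights Stay Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Welling's main theorem on herding with hidden variables says that the weights stay bounded, even when energies are minimized only locally. As a result, averages over the trajectory match averages over the data. For general local search, the known complete proof invokes the perceptron cycling theorem. We give a short, self-contained proof of both theorems. It looks back from a time at which the weights have record norm, and combines two one-line inequalities with Carathéodory's lemma and the pigeonhole principle. There is no induction on the dimension and no invariant set to construct.

## 1 Introduction

Herding [11] replaces the fitting of a Markov random field by a deterministic recursion on its weights. In [12] Welling extended it to models with hidden variables. His main result (Propositions 1–3 there) is that the weights remain in a compact set, so that the generated states reproduce the moments of the data. This is asserted both for exact minimization of the energy and for a tractable variant built on an arbitrary local search.

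The argument in [12] is that every update shortens a sufficiently long weight vector. This works when the hidden variables are optimized exactly. For local search it can fail, as an example in section 6 shows. The conclusion is nevertheless true: Gelfand, Chen, van der Maaten and Welling [6] (see also [3]) observed that it follows from the perceptron cycling theorem. Their reduction is immediate, and all of the difficulty lies in the theorem they quote.

The cycling theorem has been approached in two ways.

1) Block and Levin [2], following Efron [5] and repairing an argument of Minsky and Papert [9], analyze trajectories by induction on the dimension.

2) Later authors build a convex body that traps the trajectory. Amaldi and Hauser [1] intersect Euclidean cylinders and prove a one-step estimate for the resulting gauge (we rely on the account of their method in [7]). Czerwiński et al. [4], working on greedy vector balancing, recursively form a convex hull of pieces indexed by chains of subspaces. Harks [7] uses polarity and face cuts to obtain an invariant polytope for the related problem in which each step is nearly optimal.

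Our proof takes neither route. We give each possible step a score, namely its inner product with a weight vector of record norm. There are finitely many scores, so some wide interval contains none of them. This empty interval forces the whole past of the trajectory to lie near the record. Section 4 contains this argument, which to our knowledge is new. Sections 3 and 5 supply the short reductions from [12] and [6], and the main theorem is Proposition 3. No proof below relies on a cited result.

## 2 Herding

A state $\mathbf s=(\mathbf x,\mathbf z)$ has a visible part $\mathbf x$ and a hidden part $\mathbf z$. There are finitely many states, as is implicit in Lemma 1 of [12]. Each has a feature vector $\mathbf g(\mathbf s)\in\mathbb R^d$ and, for weights $\mathbf w\in\mathbb R^d$, an energy $\mathcal E_{\mathbf w}(\mathbf s)=-\langle\mathbf w,\mathbf g(\mathbf s)\rangle$. All norms are Euclidean.

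Fix data-cases $\mathbf x_1,\dots,\mathbf x_N$ and initial weights $\mathbf w_0$. Iteration $t$ selects hidden states $\mathbf z_{1t},\dots,\mathbf z_{Nt}$ and a state $\mathbf s_t$, and sets

$$\mathbf w_t=\mathbf w_{t-1}+\mathbf v_t,\qquad \mathbf v_t=\bar{\mathbf g}_t-\mathbf g(\mathbf s_t),\qquad \bar{\mathbf g}_t=\frac1N\sum_{n=1}^N\mathbf g(\mathbf x_n,\mathbf z_{nt}).\tag{1}$$

There are two selection rules in [12], both using the energy at $\mathbf w_{t-1}$.

**Idealized herding.** Each $\mathbf z_{nt}$ minimizes the energy with the visible part fixed at $\mathbf x_n$, and $\mathbf s_t$ minimizes it over all states.

**Tractable herding.** Each $\mathbf z_{nt}$ is produced by a local search $\mathcal A$. Then $\mathbf s_t$ is produced by running $\mathcal A$ from a completed data-case $(\mathbf x_n,\mathbf z_{nt})$ of least energy. We use only that $\mathcal A$ never ends at a higher energy than it started from.

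The analysis in [12] also assumes non-degeneracy:

**(D)** For every $\mathbf w\ne0$, the completed data-cases do not all have the same energy.

Our proof of the main theorem does not need (D).

## 3 Ergodicity

The link between weights and moments is the following identity from [12].

**Proposition 1:** For every $T\ge1$,

$$\frac1T\sum_{t=1}^T\bar{\mathbf g}_t-\frac1T\sum_{t=1}^T\mathbf g(\mathbf s_t)=\frac{\mathbf w_T-\mathbf w_0}{T}.\tag{2}$$

If $\mathbf w_T/T\to0$, the difference of the two averages therefore tends to zero. In that case, if either average converges, the other has the same limit.

**Proof:** Sum Eqn. 1 over $t$ and divide by $T$. ∎

We will see in section 5 that $\langle\mathbf w_{t-1},\mathbf v_t\rangle\le0$. Expanding the square, as in Novikoff's analysis of the perceptron [10], gives $\|\mathbf w_t\|^2\le\|\mathbf w_{t-1}\|^2+\|\mathbf v_t\|^2$, so Eqn. 2 is $O(T^{-1/2})$. The substance of the theorem is that the weights are bounded, which improves the rate to $O(1/T)$.

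## 4 Recurrence

In this section $V$ is any finite subset of $\mathbb R^d$. We first record that a bound on the terms of a sum gives a bound on the sum that depends on its norm and not on the number of terms. This is standard: the proof is Carathéodory's argument for cones, and the statement is a dual form of Hoffman's bound [8].

**Lemma 1:** There is a constant $C\ge1$, depending only on $V$, with the following property. Let $\mathbf u\in\mathbb R^d$ and $r\ge0$. If $\mathbf y$ is a sum of vectors $\mathbf v\in V$, with repetitions allowed, each satisfying $\langle\mathbf u,\mathbf v\rangle\le r$, then $\langle\mathbf u,\mathbf y\rangle\le Cr\|\mathbf y\|$.

**Proof:** Write $\mathbf y=\sum_{\mathbf v\in S}a_{\mathbf v}\mathbf v$ with all $a_{\mathbf v}>0$, using as small a set $S$ of the summands as possible. Then $S$ is linearly independent, since otherwise we could subtract a growing multiple of a linear relation until the first coefficient vanished. Hence $\sum a_{\mathbf v}$ is a linear function of $\mathbf y$ on the span of $S$, and is at most $C\|\mathbf y\|$. One constant $C\ge1$ serves for all of the finitely many independent subsets of $V$. Finally, $\langle\mathbf u,\mathbf y\rangle\le r\sum a_{\mathbf v}\le Cr\|\mathbf y\|$. ∎

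We can now prove the cycling theorem.

**Proposition 2:** There is a constant $M$, depending only on $V$, such that every sequence with

$$\mathbf w_t=\mathbf w_{t-1}+\mathbf v_t,\qquad\mathbf v_t\in V,\qquad\langle\mathbf w_{t-1},\mathbf v_t\rangle\le0\qquad(t\ge1)$$

satisfies $\|\mathbf w_T\|\le\|\mathbf w_0\|+M$ for all $T$.

**Proof:** Rescale $V$ and the sequence so that $\|\mathbf v\|\le1$ on $V$. Take $C$ from Lemma 1, and put $K=2C+1$ and $m=|V|$.

It suffices to treat record times $T$, meaning that $\|\mathbf w_t\|\le\|\mathbf w_T\|$ for all $t\le T$. Fix one, and write

$$\mathbf u=\mathbf w_T,\qquad\mathbf y_t=\mathbf u-\mathbf w_t=\mathbf v_{t+1}+\dots+\mathbf v_T.$$

The record property $\|\mathbf u-\mathbf y_t\|^2\le\|\mathbf u\|^2$ gives

$$\|\mathbf y_t\|^2\le2\langle\mathbf u,\mathbf y_t\rangle\qquad(0\le t\le T),\tag{3}$$

and the hypothesis $\langle\mathbf u-\mathbf y_t,\mathbf v_{t+1}\rangle\le0$ gives

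$$\langle\mathbf u,\mathbf v_{t+1}\rangle\le\|\mathbf y_t\|\qquad(0\le t<T).\tag{4}$$

There are at most $m$ scores $\langle\mathbf u,\mathbf v\rangle$ with $\mathbf v\in V$. So one of the $m+1$ disjoint intervals $(K^j,K^{j+1}]$, $0\le j\le m$, contains no score. Call it $(r,Kr]$.

We show by downward induction on $t$ that $\|\mathbf y_t\|\le Kr$. This holds for $\mathbf y_T=0$. Suppose it holds for $\mathbf y_t,\dots,\mathbf y_T$, where $t\ge1$. By Eqn. 4 the steps $\mathbf v_{t+1},\dots,\mathbf v_T$ have scores at most $Kr$. Since the interval is empty, their scores are at most $r$. Eqn. 3 and Lemma 1 now give $\|\mathbf y_t\|^2\le2Cr\|\mathbf y_t\|$, and as $r\ge1$,

$$\|\mathbf y_{t-1}\|\le\|\mathbf y_t\|+1\le2Cr+1\le Kr.$$

This completes the induction. At $t=0$ we obtain $\|\mathbf w_T-\mathbf w_0\|\le Kr\le K^{m+1}$. ∎

## 5 Idealized and Tractable Herding

It remains to check, as in [6], that herding meets the hypotheses of Proposition 2.

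**Proposition 3 (main theorem):** There is a constant $M$, depending only on the features and the data, such that every run of idealized or tractable herding satisfies, for all $T\ge1$,

$$\|\mathbf w_T\|\le\|\mathbf w_0\|+M,\qquad\left\|\frac1T\sum_{t=1}^T\bar{\mathbf g}_t-\frac1T\sum_{t=1}^T\mathbf g(\mathbf s_t)\right\|\le\frac{2\|\mathbf w_0\|+M}{T}.$$

**Proof:** There are finitely many choices of $(\mathbf z_{1t},\dots,\mathbf z_{Nt},\mathbf s_t)$, so the steps in Eqn. 1 lie in a finite set $V$ determined by the features and the data. Under either rule, the energy of $\mathbf s_t$ is at most that of every completed data-case. Therefore

$$\langle\mathbf w_{t-1},\mathbf v_t\rangle=\mathcal E_{\mathbf w_{t-1}}(\mathbf s_t)-\frac1N\sum_{n=1}^N\mathcal E_{\mathbf w_{t-1}}(\mathbf x_n,\mathbf z_{nt})\le0.\tag{5}$$

Proposition 2 gives the first bound, and Eqn. 2 then gives the second. ∎

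The proof of the main theorem is now complete. It allows ties to be broken arbitrarily, and it allows the local search to depend on the history of the run.

## 6 Energy Gaps

This section shows how far the original argument reaches. For idealized herding, [12] also states that the norm decreases outside some ball. We include this refinement so that all of Propositions 1–3 of [12] and their corollary are covered. The proof is Welling's, with the use of continuity made explicit.

**Proposition 4:** Assume (D), and assume that the $\mathbf z_{nt}$ are exact minimizers. Let $B=\max_{\mathbf v\in V}\|\mathbf v\|$. There is a radius $R$ such that every update from $\|\mathbf w\|>R$ strictly decreases the norm. A run that starts in the ball of radius $R+B$ about the origin never leaves it.

**Proof:** Put $E_n(\mathbf w)=\min_{\mathbf z}\mathcal E_{\mathbf w}(\mathbf x_n,\mathbf z)$. The energy gap $\gamma=\frac1N\sum_nE_n-\min_nE_n$ is continuous and positively homogeneous, and by (D) it is positive on the unit sphere. So $\gamma(\mathbf w)\ge\varepsilon\|\mathbf w\|$ for some $\varepsilon>0$. By the equality in Eqn. 5, the step $\mathbf v$ taken at $\mathbf w$ has $\langle\mathbf w,\mathbf v\rangle\le-\gamma(\mathbf w)$. Hence

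$$\|\mathbf w+\mathbf v\|^2\le\|\mathbf w\|^2-2\varepsilon\|\mathbf w\|+B^2,$$

and we take $R=B^2/(2\varepsilon)$. An update from $\|\mathbf w\|\le R$ ends at norm at most $R+B$, which proves the last claim. ∎

For tractable herding, [12] likewise takes the smallest energy gap over the unit sphere. But the energy returned by a local search need not be continuous in $\mathbf w$, and the infimum of the gap can be zero even under (D).

**Example:** Let $V$ be a finite set containing $\pm\mathbf e_1,\dots,\pm\mathbf e_d$. Take one visible bit, one hidden bit for each $\mathbf v\in V$, and the two data-cases $x=1$ and $x=0$. Let $\mathbf 1_{\mathbf v}$ be the hidden state in which only bit $\mathbf v$ is on. Set $\mathbf g(1,\mathbf 1_{\mathbf v})=-2\mathbf v$, and set $\mathbf g=0$ on all other states. The search $\mathcal A$ scans the free bits in order and flips any bit that strictly lowers the energy, until no such bit remains. On a data-case it starts from $\mathbf z=0$.

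For $\mathbf w\ne0$, the first data-case is completed to $(1,\mathbf 1_{\mathbf v})$, where $\mathbf v$ is the first scanned vector with $\langle\mathbf w,\mathbf v\rangle<0$. This state has negative energy and all its neighbors have energy zero, so it is a local minimum. The second data-case has energy zero, so (D) holds. Tractable herding selects $\mathbf s=(1,\mathbf 1_{\mathbf v})$ and takes the step $\frac12(-2\mathbf v)+2\mathbf v=\mathbf v$.

Now let $d=2$ and scan $V=\{\mathbf e_1,-\mathbf e_1,\mathbf e_2,-\mathbf e_2\}$ in this order. For every $\rho$, the update sends $(\frac14,\rho)$ to $(-\frac34,\rho)$. The norm thus increases arbitrarily far from the origin, and no radius as in Proposition 4 exists.

The construction also shows that the work of section 4 cannot be avoided. If the scan order may change between iterations, every sequence with steps in $V$ and $\langle\mathbf w_{t-1},\mathbf v_t\rangle<0$ is a run of tractable herding. So even under (D), boundedness for arbitrary local search contains the cycling theorem with strict inequalities.

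## 7 Discussion

Earlier proofs of the cycling theorem either descend through the dimensions or construct a body that traps the weights in all directions at once. Looking back from a record leaves a single direction to consider. The geometry of $V$ then enters only through the constant of Lemma 1, and the rest is a statement about $|V|$ real numbers.

The price is a poor constant. For steps of norm at most one we obtain $M=(2C+1)^{|V|+1}$, whereas the bound in [4] has exponent $d-1$. The theorem of [12] specifies no radius, so nothing in it is lost, but readers who need numerical estimates should consult [1, 4, 7].
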